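# Rigidity and Stability of Hamiltonian Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian score matching rests on a theorem of Holderrieth, Xu and Jaakkola: a force field is the score of the data if and only if its flow preserves the Boltzmann-Gibbs distribution, or equivalently if the conditional velocity vanishes on a whole initial interval of times. We show that much less is needed. For an $L$-Lipschitz $C^1$ force, not assumed to be a gradient, it suffices to preserve the location marginal and the mean kinetic energy at *one* time below the half period of the oscillator $\ddot x=-Lx$. This threshold is sharp. It also suffices to preserve the location marginal *alone* along a sequence of times tending to zero. Neither result assumes that the data have a density. We then make the characterization quantitative. For Lipschitz scores, the score error is controlled by the fifth root of the Hamiltonian score discrepancy, with optimal dependence on all parameters. With $n$ bounded derivatives, the optimal exponent is $n/(2n+3)$.

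## 1 Introduction

Hamiltonian Monte Carlo (HMC) samples a distribution $\pi$ by using its score $\nabla\log\pi$ as a force [12]. Holderrieth, Xu and Jaakkola [8] turned this around. They start particles at data points, give them Gaussian velocities, and move them with a candidate force. Their main theorem says that the candidate is the score exactly when the expected velocity given the location stays zero. This leads to a training objective, the Hamiltonian score discrepancy (HSD).

Their proof differentiates at time zero. It therefore uses arbitrarily small times and needs the velocities. It also gives no bound on the score error when the discrepancy is small but positive. One obstacle to removing these restrictions is that a learned force is usually not a gradient, so its flow has no known conserved energy or invariant distribution.

We make the following contributions:

1. **One time suffices:** The location marginal and the mean kinetic energy at a single time identify the score. So does the conditional law of the velocity at that time. We find the sharp range of admissible times (Section 3).
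2. **Locations suffice:** The score is the only square-integrable force in our class that keeps the location marginal fixed for small times. Hence the velocity predictor may be restricted to gradient fields (Section 3).
3. **Optimal stability:** We determine, up to universal constants, the smallest HSD compatible with a given score error. We also find the optimal exponent for every integer order of smoothness (Section 4).

## 2 Background

### 2.1 Hamiltonian Dynamics

Let $\pi$ be a Borel probability measure on $\mathbb R^d$, let $\gamma=\mathcal N(0,I_d)$, and let $\pi_{BG}=\pi\otimes\gamma$ be the Boltzmann-Gibbs distribution. We use the same letter for a measure and its density, and write $\varpi=3.14159\ldots$ for the circle constant. Throughout, the force field satisfies
$$F\in C^1(\mathbb R^d;\mathbb R^d),\qquad \sup_x\|DF(x)\|_{\rm op}\le L,\qquad L>0 .$$
Let $z_t=(x_t,v_t)=\varphi_t(z_0)$ solve
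$$\dot x_t=v_t,\qquad \dot v_t=F(x_t),\qquad z_0\sim\pi_{BG}.$$
The flow $\varphi_t$ is globally defined and $C^1$. It preserves Lebesgue measure because $(v,F(x))$ is divergence-free. If $u\mapsto x_u$ is a trajectory, then so is $u\mapsto x_{t-u}$. We write
$$\mathcal L=v\cdot\nabla_x+F\cdot\nabla_v,\qquad t_L=\varpi/\sqrt L,\qquad \|Y\|=(\mathbb E|Y|^2)^{1/2}.$$

### 2.2 Hamiltonian Score Matching

When $\pi$ has a score $s=\nabla\log\pi$, put $r=F-s$ and $\varepsilon=\|r(x_0)\|$. Then $\varepsilon^2/2$ is the explicit score matching loss [9]. The discrepancy at time $t$, and the HSD with uniform weights on $[0,T)$, are
$$D(t)=\mathbb E\big|\mathbb E[v_t\mid x_t]\big|^2,\qquad \mathbb D=\frac1T\int_0^TD(t)\,dt .$$
Equivalently, $-D(t)$ is the minimum over velocity predictors $V$ of the loss
$$\mathbb E\big[|V(x_t)|^2-2V(x_t)\cdot v_t\big].\tag{1}$$

Theorem 1 of [8] states, for sufficiently regular $\pi$ and $F$, that three properties are equivalent: $F=s$; the flow preserves $\pi_{BG}$; and $\mathbb E[v_t\mid x_t]=0$ for all $t\in[0,T)$. The same paper deduces that $\mathbb D=0$ if and only if $F=s$. It also shows that $D(t)=t^2\varepsilon^2+o(t^2)$ for each fixed pair $(\pi,F)$.

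## 3 Characterizing Scores

We ask **how little of the dynamics must be observed to identify the score**.

**Theorem 1.** *Let $\pi$ be any Borel probability measure on $\mathbb R^d$, and fix $t\in(0,t_L)$. The following are equivalent.*

1. ***Score:** $\pi$ has a positive $C^2$ density and $F=\nabla\log\pi$.*
2. ***Location and kinetic energy at one time:** $x_t\sim\pi$ and $\mathbb E|v_t|^2\le d$.*
3. ***Conditional velocity law at one time:** the law of $v_t$ given $x_t$ is $\mathcal N(0,I_d)$.*
4. ***Location only:** $F\in L^2(\pi)$, and $x_{t_j}\sim\pi$ along some sequence $t_j\downarrow0$.*
5. ***Conditional mean velocity:** $v_{t_j}$ is integrable and $\mathbb E[v_{t_j}\mid x_{t_j}]=0$ along some sequence $t_j\downarrow0$.*

*If they hold, the flow preserves $\pi_{BG}$ at all times. For $t=t_L$, neither (2) nor (3) implies (1).*

Appendix B contains the proof. The new content lies in conditions (2), (3) and (4). Condition (5) is handled by the argument of [8], with compactly supported test functions.

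Conditions (2) and (3) replace preservation of $\pi_{BG}$ at all times by partial information at one time. The proof first shows that the time-$t$ map conserves the energy. It must then also conserve the power $v\cdot r(x)$ of the force error. A non-resonance argument makes $r$ and $Dr$ vanish at a mode of $\pi$, and the trajectories leaving that mode carry the identity $r=0$ to every point.

Condition (4) weakens the velocity condition of [8], which implies it through the continuity equation. To leading order in time, the location marginal sees only the gradient part of $r$. The remaining part appears at fourth order, where a virial-type test function gives it a definite sign. This has a consequence for the loss (1).

**Corollary 1.** *Let $F\in L^2(\pi)$ and $T>0$. Then $F$ is the score of $\pi$ if and only if, for almost every $t\in(0,T)$, the loss (1) is nonnegative for all gradient fields $V=\nabla\phi$ with $\phi\in C_c^\infty$.*

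Thus a scalar network suffices as the velocity predictor, even when $F$ is not a gradient.

## 4 Stability of the Hamiltonian Score Discrepancy

We now ask **how far $F$ can be from the score when the discrepancy is small**. Call $(\pi,F)$ an *$L$-regular pair* if $F$ is as in Section 2.1, $\pi$ has a positive $C^2$ density with $L$-Lipschitz score, and $\varepsilon<\infty$. First, the Taylor expansion of [8] holds with a uniform remainder.

**Proposition 1.** *For every $L$-regular pair and $0<t\le 1/(2\sqrt L)$,*
$$t\varepsilon(1-5Lt^2)-5Lt^2\sqrt d\ \le\ \sqrt{D(t)}\ \le\ t\varepsilon(1+Lt^2).$$

The proof is in Appendix C. The lower bound is informative up to times of order $\varepsilon/(L\sqrt d)$. The next theorem shows that, in the worst case, later times contribute no more than these do.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $0<T\le1/(5\sqrt L)$ and $\varepsilon>0$, and put $\tau=\min\{T,\varepsilon/(L\sqrt d)\}$. Then*
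$$c\,\frac{\varepsilon^2\tau^3}{T}\ \le\ \inf\mathbb D\ \le\ C\,\frac{\varepsilon^2\tau^3}{T},$$
*where the infimum runs over all $L$-regular pairs on $\mathbb R^d$ with score error $\varepsilon$. In particular, every $L$-regular pair satisfies, with a universal $C'$,*
$$\|F-\nabla\log\pi\|_{L^2(\pi)}\le C'\max\Big\{\mathbb D^{1/2}/T,\ \big(TL^3d^{3/2}\,\mathbb D\big)^{1/5}\Big\}.$$

Appendix D gives the proof. So the HSD is not uniformly comparable to the explicit score matching loss, although the Taylor expansion suggests that it might be. Additional smoothness narrows the gap.

**Theorem 3.** *Let $n\ge1$ be an integer and $0<T\le1$. Suppose that $\pi$ has a positive $C^{n+1}$ density and $F\in C^n$. Suppose that $M$ bounds all partial derivatives of $F$ and $s$ of orders $1,\dots,n$, as well as $|F(0)|$, $|s(0)|$ and $\mathbb E|x_0|^{2n+4}$. Then*
$$\|F-\nabla\log\pi\|_{L^2(\pi)}\le C(n,d,M,T)\;\mathbb D^{\,n/(2n+3)} .$$
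*If $M$ is large enough in terms of $n$ and $d$, no larger exponent is possible.*

The proof is in Appendix E.

## 5 Related Work

**Hamiltonian score matching and HMC.** The closest work is [8], from which we take the setting, the HSD, and the test function $v\cdot r(x)$. If $F=-\nabla W$ with $e^{-W}$ integrable, identification from the location marginal at one time amounts to uniqueness of the invariant law of exact HMC; see, for example, [4]. Example 2 shows that this identification fails for general forces. The coupling in Appendix C is standard in the analysis of HMC [3]. Using Wirtinger's inequality to exclude short closed orbits is classical; compare [14].

**Densities that determine forces.** The Runge-Gross theorem [13] recovers a potential from the evolution of a density. Classical and kinetic versions are due to Chan and Finken [5], Manfredi [11] and Le Bouëdec [10]. These allow general time-dependent densities, but the unknown force is a gradient. The second-order step in Appendix B.5 is their basic computation. Our fourth-order step removes the gradient assumption when the density is stationary and the force is autonomous.

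**Nonequilibrium statistical mechanics.** The function $v\cdot r(x)$ is the dissipation function of Evans, Searles and Williams. Lemma 2(b) is their dissipation theorem [6] in our setting, and the entropy arguments in Appendices B.2 and C are forms of the second law inequality used in [7]. We also use a regularity theorem of Bogachev and Röckner [1], stated in Appendix B.5.

## 6 Examples

**Example 1: The threshold is sharp.** For $F(x)=-Lx$ we have $\varphi_{t_L}=-\mathrm{id}$. Hence (2) and (3) hold at $t=t_L$ for every symmetric $\pi$, which proves the last claim of Theorem 1. At $t=t_L/2$ we have $(x_t,v_t)=(v_0/\sqrt L,-\sqrt L\,x_0)$, so $\mathbb E[v_t\mid x_t]=0$ for every centered $\pi$. Thus, on the range $(0,t_L)$, condition (3) cannot be weakened to a vanishing conditional mean.

**Example 2: One location marginal is not enough.** Identify $\mathbb R^2$ with $\mathbb C$, and take the non-gradient force $F(x)=-\omega^2x$ with $\omega^2=1+i$. Then
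$$x_t=\cos(\omega t)\,x_0+\omega^{-1}\sin(\omega t)\,v_0,\qquad |\cos\omega t|^2=1-t^2+O(t^4).$$
For any small $t>0$, let $\pi=\mathcal N(0,\sigma^2I_2)$ with $\sigma^2=|\omega^{-1}\sin\omega t|^2/(1-|\cos\omega t|^2)$. Then $x_t\sim\pi$. So the energy bound in (2) cannot be dropped, and the sequence in (4) cannot be replaced by one time, however small.

**Example 3: Condition (4) uses the geometry of $\mathbb R^d$.** On the flat torus $(\mathbb R/2\varpi\mathbb Z)^2$, let $\pi$ be uniform and $F(x)=(\sin x^{(2)},0)$. For fixed $v_0$, the map $x_0\mapsto x_t$ is a shear followed by a translation. Hence $x_t\sim\pi$ for all $t$, although the score is zero.

## 7 Conclusion

The score is identified by partial information at one time, or by locations alone, and the HSD controls the score error with explicit optimal exponents. Our results concern exact flows, population quantities and globally Lipschitz forces. We have not decided whether $\mathbb E[v_t\mid x_t]=0$ at a single time $t<t_L/2$ identifies the score. For regular pairs and $t\le1/(5\sqrt L)$, Proposition 1 shows only that it forces $\varepsilon\le7Lt\sqrt d$.

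## A Properties of the Flow

### A.1 Trajectories with prescribed endpoints

**Lemma 1.** *Let $0<t<t_L$.*

*(a) If $\xi\in C^2([0,t];\mathbb R^d)$ satisfies $|\ddot\xi|\le L|\xi|$ and $\xi(0)=\xi(t)=0$, then $\xi=0$.*

*(b) Any $x,y\in\mathbb R^d$ are joined by exactly one trajectory of duration $t$. Its initial and final velocities $v^-(x,y)$ and $v^+(x,y)$ are $C^1$, and $v^+(x,x)=-v^-(x,x)$.*

*(c) For every $\pi$, the law $\pi_t$ of $x_t$ has a positive continuous density that vanishes at infinity.*

*Proof.* (a) Integration by parts and Wirtinger's inequality give
$$\int_0^t|\dot\xi|^2\le L\int_0^t|\xi|^2\le(t/t_L)^2\int_0^t|\dot\xi|^2 .$$

(b) Let $\mathcal G$ be the inverse of $-d^2/du^2$ on $L^2([0,t];\mathbb R^d)$ with Dirichlet conditions. Its norm is $t^2/\varpi^2$. Let $\ell_{x,y}$ be the affine path from $x$ to $y$. Trajectories from $x$ to $y$ are the fixed points of $\xi\mapsto\ell_{x,y}-\mathcal G(F\circ\xi)$, which is a contraction with constant $(t/t_L)^2$. So there is exactly one, and it is a Lipschitz function of $(x,y)$ in $L^2$. Therefore
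$$v^-(x,y)=\frac{y-x}{t}-\int_0^t\Big(1-\frac ut\Big)F(\xi_u)\,du$$
is Lipschitz. The map $(x_0,v_0)\mapsto(x_0,x_t)$ is thus a $C^1$ bijection with Lipschitz inverse, hence a $C^1$ diffeomorphism. This shows that $v^\pm$ are $C^1$. By uniqueness, the trajectory from $x$ to $x$ equals its time reversal, which gives the last claim.

(c) We have $\pi_t(y)=\int\kappa(x,y)\,\pi(dx)$ with
$$\kappa(x,y)=\gamma(v^-(x,y))\,|\det\partial_yv^-(x,y)|.$$
By (b), $\kappa$ is positive, continuous and bounded. For fixed $x$ it tends to zero as $|y|\to\infty$, because $v^-(x,\cdot)$ is a homeomorphism of $\mathbb R^d$. Apply dominated convergence. ∎

### A.2 Evolution of averages

We say that the *Stein identity* holds if
$$\mathbb E_\pi[\nabla\cdot g+F\cdot g]=0\qquad\text{for all }g\in C_c^1(\mathbb R^d;\mathbb R^d).\tag{S}$$

**Lemma 2.** *(a) If (S) holds, then $z_t\sim\pi_{BG}$ for all $t$.*

*(b) Suppose that $\pi$ has a density in $W^{1,1}$ and that $r=F-\nabla\pi/\pi\in L^2(\pi)$. Put $G(x,v)=v\cdot r(x)$. Then*
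$$\mathbb E\,a(z_t)-\mathbb E\,a(z_0)=\int_0^t\mathbb E[G(z_0)\,a(z_u)]\,du$$
*for every continuous $a$ with $\mathbb E[(1+|G(z_0)|)\sup_{u\le t}|a(z_u)|]<\infty$.*

*Proof.* Let $a\in C_c^1(\mathbb R^{2d})$. Then $b_u=a\circ\varphi_u$ is in $C_c^1$, and $\partial_ub_u=\mathcal Lb_u$. Set $g_u(x)=\int v\,b_u(x,v)\,\gamma(dv)$, which is in $C_c^1$. Gaussian integration by parts in $v$ gives
$$\frac d{du}\mathbb E\,a(z_u)=\mathbb E[\mathcal Lb_u(z_0)]=\mathbb E_\pi[\nabla\cdot g_u+F\cdot g_u].$$
Under (S) this vanishes, which proves (a). In case (b) it equals $\mathbb E_\pi[r\cdot g_u]=\mathbb E[G(z_0)a(z_u)]$. For general $a$, choose $a_m\in C_c^1$ with $a_m\to a$ pointwise and $|a_m|\le1+|a|$, and use dominated convergence. ∎

### A.3 Differentiating under the expectation

Let $Lu^2\le1$ and $m=\sup_{u'\le u}|v_{u'}|$. From $|F(x_{u'})|\le|F(x_u)|+L(u-u')m$ we get $m\le|v_0|+u|F(x_u)|+m/2$. Hence
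$$|v_u|\le2|v_0|+2u|F(x_u)|.\tag{2}$$
Let $\phi\in C_c^\infty$ and $g\in C_c^1$. When $x_u$ lies in their supports, (2) gives $|v_u|\le C(1+|v_0|)$. So on $[0,L^{-1/2}]$, the function $u\mapsto\phi(x_u)$ and its first three derivatives are bounded by $C(1+|v_0|)^3$. The same holds for $u\mapsto g(x_u)\cdot v_u$ and its first derivative. These bounds justify the differentiations in Appendices B.4 to B.6.

## B Proof of Theorem 1

### B.1 (1) ⇒ (2), (3), (4), (5)

Integration by parts gives (S), so $\pi_{BG}$ is preserved at all times by Lemma 2(a). It remains to check that $F\in L^2(\pi)$. Take smooth cutoffs $0\le\chi_R\le1$, equal to $1$ on the ball of radius $R$, with $|\nabla\chi_R|\le1$. Applying (S) to $g=\chi_R^2F$ gives
$$\|\chi_RF\|_{L^2(\pi)}^2\le Ld+2\|\chi_RF\|_{L^2(\pi)}.$$
Let $R\to\infty$.

### B.2 (2) ⇒ (1): One time determines the score

Since $\pi=\pi_t$, Lemma 1(c) shows that $\pi$ has a positive continuous density that attains its maximum. Put $U=-\log\pi$ and $H(x,v)=U(x)+|v|^2/2$.

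**Step 1: $H\circ\varphi_t=H$.** Write
$$\sigma=H(z_t)-H(z_0)=Y+\tfrac12\big(|v_t|^2-|v_0|^2\big),\qquad Y=U(x_t)-U(x_0).$$
Volume preservation gives $\mathbb E\,e^{-\sigma}=1$. So the negative part $\sigma^-$ is integrable. Since $\mathbb E|v_t|^2<\infty$, so is $Y^-$.

Let $Y_N$ be defined like $Y$, with $U$ truncated to $[-N,N]$. Since $x_t$ and $x_0$ have the same law, $\mathbb EY_N^+=\mathbb EY_N^-$. Moreover, $Y_N^\pm\uparrow Y^\pm$ as $N\to\infty$. Hence $\mathbb EY^+=\mathbb EY^-<\infty$, and
$$\mathbb E\sigma=\tfrac12\big(\mathbb E|v_t|^2-d\big)\le0 .$$
Thus $\mathbb E[e^{-\sigma}-1+\sigma]\le0$. The integrand is positive unless $\sigma=0$. By continuity and full support, $H\circ\varphi_t=H$ everywhere.

**Step 2: A second conserved quantity.** Step 1 reads
$$U(x)=U(y)+\tfrac12|v^+(x,y)|^2-\tfrac12|v^-(x,y)|^2 .$$
Fixing $y$ shows that $U\in C^1$. Put $r=F+\nabla U$, so that $\mathcal LH=v\cdot r(x)=:G(x,v)$. The maps $\varphi_u$ commute, so $H\circ\varphi_u\circ\varphi_t=H\circ\varphi_u$ for every $u$. Differentiating at $u=0$ gives
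$$G\circ\varphi_t=G,\qquad\text{that is,}\qquad v^-(x,y)\cdot r(x)=v^+(x,y)\cdot r(y).\tag{3}$$

Fix $\bar x$, and choose $y_1,\dots,y_d$ so that the vectors $v^-(\bar x,y_i)$ form the standard basis. For $x$ near $\bar x$, the equations (3) with $y=y_i$ form an invertible linear system for $r(x)$ whose coefficients are $C^1$ in $x$. Hence $r\in C^1$ and $U\in C^2$.

**Step 3: $r$ vanishes at a mode.** Let $\hat x$ minimize $U$. Then $\hat z=(\hat x,0)$ minimizes $H$, and by Step 1 so does $\varphi_t(\hat z)$. Along the trajectory from $\hat z$, the velocity therefore vanishes at times $0$ and $t$. It also satisfies $\ddot v_u=DF(x_u)v_u$, so it vanishes identically by Lemma 1(a). Thus $F(\hat x)=0$. Since $\nabla U(\hat x)=0$, we get $r(\hat x)=0$.

**Step 4: $Dr$ vanishes at the mode.** Put
$$A=\begin{pmatrix}0&I\\DF(\hat x)&0\end{pmatrix},\qquad Q=\begin{pmatrix}\nabla^2U(\hat x)&0\\0&I\end{pmatrix}.$$
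As $\hat z$ is an equilibrium, $D\varphi_t(\hat z)=e^{tA}$. As $\hat z$ is a critical point of $H\in C^2$, comparing second-order terms in $H\circ\varphi_t=H$ gives $e^{tA^\top}Qe^{tA}=Q$.

Let $\mathcal TX=A^\top X+XA$, a linear map on matrices. The last identity says that
$$0=(e^{t\mathcal T}-\mathrm{id})Q=\Big(\int_0^te^{u\mathcal T}du\Big)\mathcal TQ .$$
The square of each eigenvalue of $A$ is an eigenvalue of $DF(\hat x)$, so the eigenvalues of $A$ have modulus at most $\sqrt L$. Each eigenvalue $\nu$ of $\mathcal T$ is a sum of two of them, so $|t\nu|<2\varpi$. Therefore $\int_0^te^{u\nu}du\ne0$, and $\int_0^te^{u\mathcal T}du$ is invertible. It follows that $\mathcal TQ=0$. The lower left block of $\mathcal TQ$ is $DF(\hat x)+\nabla^2U(\hat x)=Dr(\hat x)$.

**Step 5: Propagation.** By Steps 3 and 4, for every $v$,
$$\nabla G(\hat x,v)=\big(Dr(\hat x)^\top v,\ r(\hat x)\big)=0 .$$
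Since $G\circ\varphi_t=G$ and $D\varphi_t$ is invertible, $\nabla G$ also vanishes at $\varphi_t(\hat x,v)$. Its velocity component there is $r(y)$, where $y$ is the location of $\varphi_t(\hat x,v)$. By Lemma 1(b), every $y\in\mathbb R^d$ arises in this way. Hence $r\equiv0$. ∎

### B.3 (3) ⇒ (2)

By assumption, $z_t$ has density $\pi_t\otimes\gamma$. By volume preservation, $z_0$ has the continuous density $(\pi_t\otimes\gamma)\circ\varphi_t$. But $z_0\sim\pi\otimes\gamma$. So $\pi$ has a density, and for almost all $(x_0,v_0)$,
$$\pi(x_0)=\pi_t(x_t)\,\gamma(v_t)/\gamma(v_0).$$
The right side is continuous in $(x_0,v_0)$. It is therefore independent of $v_0$ and defines a continuous version of $\pi$. Choose $v_0=v^-(x_0,x_0)$. Then $x_t=x_0$ and $v_t=-v_0$, so $\pi=\pi_t$. Finally, $\mathbb E|v_t|^2=d$. ∎

### B.4 (5) ⇒ (2)

For $g\in C_c^1$, the function $u\mapsto\mathbb E[g(x_u)\cdot v_u]$ vanishes at $0$ and at each $t_j$. Its derivative at $0$ is $\mathbb E_\pi[\nabla\cdot g+F\cdot g]$, which must therefore be zero. So (S) holds, and Lemma 2(a) gives (2). ∎

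### B.5 (4) ⇒ (2): Locations determine the score

We use the following result; see [1] and [2, Section 3.1].

> **Theorem (Bogachev–Röckner).** Let $\mu$ be a Borel probability measure on $\mathbb R^d$ and $b\in L^2(\mu;\mathbb R^d)$. Suppose that $\int(\Delta\phi+b\cdot\nabla\phi)\,d\mu=0$ for all $\phi\in C_c^\infty$. Then $\mu$ has a density $p\in W^{1,1}$, and $\nabla p/p$ is the orthogonal projection of $b$ onto the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$ in $L^2(\mu;\mathbb R^d)$.

**Second order.** Let $\phi\in C_c^\infty$. Taylor expansion gives
$$\mathbb E\phi(x_u)-\mathbb E\phi(x_0)=\tfrac{u^2}2\,\mathbb E_\pi[\Delta\phi+F\cdot\nabla\phi]+o(u^2).$$
The left side vanishes at $u=t_j$, so the theorem applies with $\mu=\pi$ and $b=F$. Thus $\pi\in W^{1,1}$ and $s=\nabla\pi/\pi\in L^2(\pi)$. The residual $r=F-s$ satisfies
$$\mathbb E_\pi[r\cdot s]=0,\qquad\mathbb E_\pi[r\cdot\nabla\psi]=0\quad\text{for all }\psi\in C_c^1,\tag{4}$$
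where we passed from $C_c^\infty$ to $C_c^1$ by mollification.

**Fourth order.** By Lemma 2(b),
$$\mathbb E\phi(x_u)-\mathbb E\phi(x_0)=\int_0^uq(u')\,du',\qquad q(u)=\mathbb E[(v_0\cdot r(x_0))\,\phi(x_u)].$$
By Appendix A.3, $q$ is $C^3$ on $[0,L^{-1/2}]$. Writing $v=v_0$, the first three derivatives of $\phi(x_u)$ at $u=0$ are
$$\nabla\phi\cdot v,\qquad v^\top\nabla^2\phi\,v+\nabla\phi\cdot F,\qquad\nabla^3\phi[v,v,v]+3v^\top\nabla^2\phi\,F+\nabla\phi\cdot DF\,v .$$
Parity in $v$ gives $q(0)=q''(0)=0$. By (4), $q'(0)=\mathbb E_\pi[r\cdot\nabla\phi]=0$. Computing Gaussian moments and using (4) again,
$$\begin{aligned}q'''(0)&=\mathbb E_\pi\big[r\cdot\big(3\nabla\Delta\phi+3\nabla^2\phi\,F+DF^\top\nabla\phi\big)\big]\\&=\mathbb E_\pi\big[r\cdot\nabla(3\Delta\phi+F\cdot\nabla\phi)\big]+2\,\mathbb E_\pi[r\cdot\nabla^2\phi\,F]\\&=2\,\mathbb E_\pi[r\cdot\nabla^2\phi\,F].\end{aligned}$$
Since $\int_0^{t_j}q=0$ for all $j$, we conclude that
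$$\mathbb E_\pi[r\cdot\nabla^2\phi\,F]=0\qquad\text{for all }\phi\in C_c^\infty .$$

**The virial test function.** Take $\phi(x)=R^2\chi(x/R)$, where $\chi\in C_c^\infty$ equals $|x|^2/2$ near the origin. The Hessians $\nabla^2\phi$ are bounded uniformly in $R$ and converge pointwise to $I$ as $R\to\infty$. As $|r||F|$ is integrable, we obtain $\mathbb E_\pi[r\cdot F]=0$. Together with (4), this gives $\mathbb E_\pi|r|^2=0$. So (S) holds, and Lemma 2(a) gives (2). ∎

### B.6 Proof of Corollary 1

If $F$ is the score, the loss (1) equals $\mathbb E|V(x_t)|^2\ge0$. Conversely, suppose that the loss is nonnegative at time $t$ for all gradient fields. Replacing $\phi$ by small multiples of either sign shows that $\mathbb E[\nabla\phi(x_t)\cdot v_t]=0$. For $t\le L^{-1/2}$, this expression is the derivative of $\mathbb E\phi(x_t)$. Hence $x_t\sim\pi$ for all small $t$, which is condition (4). ∎

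## C Proof of Proposition 1

We may assume that $\varepsilon>0$. Let $(x_u^*,v_u^*)$ be the flow with force $s$, started at the same $z_0$. By Theorem 1, it has law $\pi_{BG}$ at all times. In particular,
$$\|r(x_u^*)\|=\varepsilon,\qquad\|v_u^*\|=\sqrt d,\qquad\|x_t^*-x_u^*\|\le|t-u|\sqrt d .$$
The difference $\delta_u=x_u-x_u^*$ satisfies $\delta_0=\dot\delta_0=0$ and
$$\ddot\delta_u=F(x_u)-F(x_u^*)+r(x_u^*).$$
By Grönwall's inequality,
$$|\delta_u|\le\int_0^uL^{-1/2}\sinh\big(\sqrt L(u-u')\big)\,|r(x_{u'}^*)|\,du' .$$
For $Lu^2\le1$, Minkowski's inequality then gives $\|\delta_u\|\le\varepsilon(\cosh(\sqrt L\,u)-1)/L\le\varepsilon u^2$. Since $r$ is $2L$-Lipschitz, $\varepsilon_u:=\|r(x_u)\|$ satisfies
$$|\varepsilon_u-\varepsilon|\le\|r(x_u)-r(x_u^*)\|\le2Lu^2\varepsilon .\tag{5}$$
Also $v_u=v_u^*+\dot\delta_u$ is bounded in $L^2$ for these $u$. Conditioning on $x_u$ and applying Cauchy–Schwarz gives
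$$\big|\mathbb E[r(x_u)\cdot v_u]\big|\le\varepsilon_u\sqrt{D(u)} .\tag{6}$$

**Lower bound.** Write $v_t=v_t^*+t\,r(x_t)+R$, where
$$R=\int_0^t\Big([F(x_u)-F(x_u^*)]+[r(x_u^*)-r(x_t^*)]+[r(x_t^*)-r(x_t)]\Big)du .$$
The estimates above give
$$\|R\|\le\tfrac13L\varepsilon t^3+Lt^2\sqrt d+2L\varepsilon t^3 .$$
Since $\mathbb E[r(x_t^*)\cdot v_t^*]=0$, (5) gives $|\mathbb E[r(x_t)\cdot v_t^*]|\le2Lt^2\varepsilon\sqrt d$. By (6),
$$\varepsilon_t\sqrt{D(t)}\ \ge\ t\varepsilon_t^2-\varepsilon_t\|R\|-2Lt^2\varepsilon\sqrt d .$$
Divide by $\varepsilon_t$, and use $\varepsilon_t\ge\varepsilon(1-2Lt^2)\ge\varepsilon/2$. We obtain
$$\sqrt{D(t)}\ge t\varepsilon\big(1-\tfrac{13}3Lt^2\big)-5Lt^2\sqrt d .$$

**Upper bound.** Let $H=-\log\pi(x)+|v|^2/2$ and $\sigma=H(z_t)-H(z_0)$. Since $\mathcal LH=v\cdot r$,
$$K(t):=\mathbb E\sigma=\int_0^t\mathbb E[r(x_u)\cdot v_u]\,du .$$
Let $V(x_t)=\mathbb E[v_t\mid x_t]$ and $B=V(x_t)\cdot v_t-|V(x_t)|^2/2$. Changing variables from $z_0$ to $z_t=(y,w)$ gives
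$$\mathbb E\,e^{B-\sigma}=\iint e^{V(y)\cdot w-|V(y)|^2/2}\,\gamma(dw)\,\pi(dy)=1 .$$
By Jensen's inequality, $D(t)/2=\mathbb EB\le K(t)$. Then (6) gives $K'(u)\le\varepsilon_u\sqrt{2K(u)}$ almost everywhere. So $\frac d{du}\sqrt{2K+\eta}\le\varepsilon_u$ for each $\eta>0$. Integrating, letting $\eta\to0$ and using (5),
$$\sqrt{D(t)}\le\sqrt{2K(t)}\le t\varepsilon\big(1+\tfrac23Lt^2\big).\qquad∎$$

## D Proof of Theorem 2

### D.1 Lower bound

For $t\le\tau/20$ we have $5Lt^2\le1/5$ and $5Lt\sqrt d\le\varepsilon/4$. Proposition 1 then gives $\sqrt{D(t)}\ge t\varepsilon/2$. Integrating over $[0,\tau/20]$ yields
$$\mathbb D\ge\frac{\varepsilon^2\tau^3}{96000\,T}.$$
Solving for $\varepsilon$ in the two cases $\tau=T$ and $\tau<T$ gives the last inequality of the theorem.

### D.2 An extremal family

Let $n\ge1$ be an integer and $k\ge1$ a real number. Put
$$\alpha=\tfrac12k^{-n-1},\qquad h(y)=1+\alpha\sin ky,\qquad \pi(x)=\gamma(x)\prod_{i=1}^dh(x^{(i)}),\qquad F(x)=-x .$$
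This $\pi$ is a probability density because the sine is odd. We have $\frac12\le h\le\frac32$, and $|h^{(j)}|\le\frac12$ for $1\le j\le n+1$. Hence $|(\log h)''|\le2$, so $s$ is $3$-Lipschitz. Likewise, the derivatives of $s$ of orders $1,\dots,n$ are bounded uniformly in $k$.

Let $\gamma_1=\mathcal N(0,1)$. Then $\varepsilon^2=d\int(h')^2h^{-1}\,d\gamma_1$, and $\frac12\le\int\cos^2(ky)\,\gamma_1(dy)\le1$. Therefore
$$\tfrac1{12}\,d\,k^{-2n}\le\varepsilon^2\le\tfrac12\,d\,k^{-2n}.\tag{7}$$

The coordinates evolve independently, each by a rotation of its phase plane. One coordinate pair of $(x_t,v_t)$ thus has density $\gamma_1(y)\gamma_1(w)\,h(y\cos t-w\sin t)$. We have $\int h(y\cos t-w\sin t)\,\gamma_1(dw)\ge\frac12$, and Gaussian integration by parts gives
$$\int w\,h(y\cos t-w\sin t)\,\gamma_1(dw)=-\alpha k\sin t\;e^{-k^2\sin^2t/2}\cos(ky\cos t).$$
Consequently,
$$D(t)\le2d\,\alpha^2k^2\sin^2t\;e^{-k^2\sin^2t}\le6\varepsilon^2\sin^2t\;e^{-k^2\sin^2t}.$$
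Since $t/2\le\sin t\le t$ on $[0,1]$, for $T\le1$ we obtain, with a universal constant,
$$\mathbb D\le\frac{C\varepsilon^2}{Tk^3}.\tag{8}$$

### D.3 Upper bound

Dividing space and time by $\ell>0$ multiplies $F$, $s$ and $\varepsilon$ by $\ell$, multiplies $L$ by $\ell^2$, and divides $T$ and $\tau$ by $\ell$. It leaves the velocities, $\mathbb D$ and $\varepsilon^2\tau^3/T$ unchanged. So we may assume that $L=4$ and $T\le1/10$.

If $\varepsilon>T\sqrt d$, then $\tau\ge T/4$. Take $\pi=\gamma$ and $F(x)=-x+b$ with $|b|=\varepsilon$. Proposition 1 gives $\mathbb D\le T^2\varepsilon^2\le64\,\varepsilon^2\tau^3/T$.

If $\varepsilon\le T\sqrt d$, then $\tau=\varepsilon/(4\sqrt d)$. Use the family of Appendix D.2 with $n=1$. Its score error is continuous in $k$. By (7), it exceeds $\sqrt d/10$ at $k=1$ and tends to zero as $k\to\infty$. So it equals $\varepsilon$ for some $k\ge1$. For this $k$, (7) gives $1/k\le4\sqrt{12}\,\tau$, and (8) gives $\mathbb D\le C\varepsilon^2\tau^3/T$. ∎

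## E Proof of Theorem 3

In this appendix, constants depend only on $n,d,M,T$. The pair $(\pi,F)$ is $L$-regular with $L=dM$. Linear growth and the moment bound give $\varepsilon\le C$ and $\pi\in W^{1,1}$. We may assume that $\varepsilon>0$.

Put $\tau_0=\min\{T,1/(2\sqrt L)\}$, $G=v\cdot r(x)$ and $f(t)=\mathbb E\,G(z_t)$. By (5) and (6),
$$|f(t)|\le2\varepsilon\sqrt{D(t)}\qquad(0\le t\le\tau_0).\tag{9}$$

**Derivatives of $f$.** By induction on $j\le n$, the function $\mathcal L^jG$ is a finite sum of products. Each product has at most $j+2$ factors that are components of $v$, $F$ or $r$. Its other factors are derivatives of $F$ or $r$ of orders between $1$ and $j$, and these are bounded. Hence
$$|\mathcal L^jG(z)|\le C(1+|z|)^{j+2}.$$
Also $|z_u|\le C(1+|z_0|)$ for $u\le1$. By the moment bound, Lemma 2(b) applies with $a=G$, and we may differentiate under the expectation:
$$f^{(j+1)}(u)=\mathbb E\big[G(z_0)\,(\mathcal L^jG)(z_u)\big],\qquad0\le j\le n .$$
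Since $\|G(z_0)\|=\varepsilon$, this gives $f'(0)=\varepsilon^2$ and, by Cauchy–Schwarz, $|f^{(n+1)}|\le C\varepsilon$ on $[0,\tau_0]$.

**Interpolation.** We use the classical Landau–Kolmogorov argument. Let $P$ be the Taylor polynomial of $f$ of degree $n$ at $0$, and let $0<\tau\le\tau_0$. Then $|f-P|\le C\varepsilon\tau^{n+1}$ on $[0,\tau]$. All norms on polynomials of degree at most $n$ are equivalent, so scaling gives $|P'(0)|\le C\tau^{-3/2}\|P\|_{L^2(0,\tau)}$. Together with (9), this yields
$$\varepsilon^2\le C\varepsilon\big(\tau^{-3/2}\,\mathbb D^{1/2}+\tau^n\big).$$
If $\mathbb D=0$, letting $\tau\to0$ contradicts $\varepsilon>0$. If $0<\mathbb D^{1/(2n+3)}\le\tau_0$, the choice $\tau=\mathbb D^{1/(2n+3)}$ gives $\varepsilon\le C\,\mathbb D^{n/(2n+3)}$. Otherwise $\mathbb D\ge\tau_0^{2n+3}$, and the claim follows from $\varepsilon\le C$.

**Optimality.** The family of Appendix D.2 has $F(0)=0$, $|s(0)|\le\sqrt d$ and $\pi\le(3/2)^d\gamma$. So it satisfies the hypotheses for all $k\ge1$, with one $M$ depending only on $n$ and $d$. By (7) and (8), it has $\varepsilon\ge c\,k^{-n}$ and $\mathbb D\le C\,k^{-2n-3}$. Letting $k\to\infty$ shows that a bound $\varepsilon\le C\,\mathbb D^{\theta}$ requires $\theta\le n/(2n+3)$. ∎
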